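\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}

\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}} \medskip}
\newcommand{\proof}{\noindent {\bf Proof}.\ }
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Ball}{\mathrm{Ball}}
\def\CC{\mathbb{C}}
\def\imp{\to}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A $(\log k)^{11/12+o(1)}$-Factor Approximation for the Minimization\\
of Key Horn Implication Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
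\maketitle

\begin{abstract}
An implication system is {\em key Horn} if each of its bodies implies all variables. Such systems appear inside every definite Horn function, since the rules of its GD-basis with a common closure form a key Horn system on that closure. Minimizing the number of clauses or literals of a key Horn system is NP-hard. The best published approximation factor is $O(\log k)$, where $k$ bounds the size of the bodies, see (B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino, 2022).

We show that the exponent of the logarithm can be lowered. For key Horn systems we give a deterministic polynomial time algorithm with approximation factor
\[
O\big((\log k)^{11/12}(\log\log k)^2\big)
\]
for the number of clauses, the number of bodies and clauses, and the number of literals. The same factor holds for every implication system in which any two bodies have equal or incomparable closures.
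\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ Boolean variables. A \emph{clause} $B\imp v$, where $B\subseteq V$ and $v\in V\setminus B$, requires its \emph{head} $v$ to be true whenever all variables of its \emph{body} $B$ are true. The clauses with body $B$ and heads in $H$ are written together as a \emph{rule} $B\imp H$. An \emph{implication system}, or definite Horn CNF, is a set $\Phi=\{B_i\imp H_i\mid i\in[m]\}$ of rules with distinct bodies and nonempty sets of heads. A set $X\subseteq V$ is \emph{closed} if $B_i\subseteq X$ implies $H_i\subseteq X$ for all $i$. The \emph{closure} $\CC_\Phi(X)$ is the smallest closed set containing $X$. It is computed by \emph{forward chaining}, which keeps adding the head of a clause whose body is already present. Two systems are \emph{equivalent} if they have the same closed sets.

We call $\Phi$ \emph{key Horn} if $\CC_\Phi(B_i)=V$ for all $i$. For instance, on $V=\{a,b,c,d\}$ the system
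\[
\{a,b\}\imp\{c,d\},\qquad \{b,c\}\imp\{a,d\},\qquad \{c,d\}\imp\{a,b\}
\]
is key Horn and has six clauses. The equivalent system $\{a,b\}\imp c$, $\{b,c\}\imp d$, $\{c,d\}\imp\{a,b\}$ has four. The saving comes from letting one body use the clauses of the others.

The size of a system can be measured in several ways, see \cite{ADS86,BBCKM22}. We consider
\begin{itemize}
\item (C) the number of clauses, $cnf(\Phi)=\sum_i|H_i|$,
\item (BC) the number of bodies and clauses, $\sum_i(|H_i|+1)$, and
\item (L) the number of literals, $\sum_i(|B_i|+1)|H_i|$.
\end{itemize}
The same symbols denote the problems of finding an equivalent system of minimum size.

The number of bodies can be minimized in polynomial time \cite{M80}, and there is a canonical system attaining the minimum, the GD-basis \cite{GD86}. Problems (C) and (L) are hard to approximate within $2^{\log^{1-o(1)}n}$ \cite{BDMT10,BG14}. The $(n-1)$-factor approximation for (C) of \cite{HK93} was recently improved to $(\frac14+\delta)n$ by Boros, \v{C}epek and Makino \cite{BCM26}. They split the GD-basis into subsystems whose bodies share a closure $H$. Each subsystem is key Horn on $H$, and their first procedure replaces it by a shorter equivalent one. This leads to the question of how well these subsystems can be minimized.

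Key Horn systems with bodies of size two are the hydras of Sloan, Stasi and Tur\'an \cite{SST17}. The three problems are NP-hard already for hydras \cite{K17}. For key Horn systems with bodies of size at most $k$, B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino \cite{BBCKM22} obtained the factor $\lceil\log k\rceil+2$ for (C) and (BC), and $\frac{108}{17}\lceil\log k\rceil+2$ for (L). They also showed that the other standard measures can be minimized exactly or within a factor $2$. To our knowledge, these are the best published bounds. Their analysis merges groups of bodies in $O(\log k)$ rounds and pays a constant times the optimum in each round. A minimum system, in contrast, may use the same clause in all of these rounds.

In this paper we find enough of these reusable clauses to gain a power of $\log k$. We prove that (C), (BC) and (L) for key Horn systems can be approximated in deterministic polynomial time within a factor
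\[
O\big((\log k)^{11/12}(\log\log k)^2\big),
\]
see Theorem~\ref{thm-main}. The result is asymptotic and its constant is large. We do not claim that the exponent is optimal, and we do not improve the factor of \cite{BCM26} for general systems.

The proof has three parts. In Section 3 we put a minimum system in a form in which different derivations that meet continue toward the same sets. In Section 4 we use this to obtain linear inequalities valid for a minimum system. They prevent a fractional solution from spreading its reusable clauses thinly over many variables. In Section 5 we round a fractional solution. Once in every $(\log k)^{1/3}$ rounds we add copies of the clauses on which it concentrates. In the rounds between, nearly every variable has essentially one place where it can be derived. The remaining obstacle is cyclic dependence among these places, which we remove by solving a feedback vertex set problem.

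Several tools are borrowed. The merging rounds follow \cite{BBCKM22}, and the contraction of cycles follows Edmonds \cite{E67}. The repeated covering in Lemma~\ref{lem-net} is in the spirit of the asymmetric center algorithm of \cite{PV98}. Lemma~\ref{lem-order} adapts the region growing of Seymour \cite{S95}, see also \cite{ENRS00}. Using a rounding procedure as a separation oracle goes back at least to \cite{CFLP00}.

\section{Preliminaries}

We say that $A$ \emph{derives} $B$ in $\Psi$ if $B\subseteq\CC_\Psi(A)$. In that case $|B\setminus A|\le cnf(\Psi)$. We often use the inequality $|C\setminus A|\le|C\setminus B|+|B\setminus A|$. Diameters of families of sets refer to the metric $|A\triangle B|$. Throughout, $k\ge4$ is an upper bound on the sizes of the bodies.

A \emph{rooted instance} consists of disjoint nonempty families $\cA,\cR$ of sets of size at most $k$, such that no member of $\cA\cup\cR$ contains another. The members of $\cR$ are \emph{roots}. A \emph{solution} is a system with bodies in $\cA$ in which every member of $\cA$ derives a root. Let $opt$ be the least number of clauses in a solution. Every member of $\cA$ must be a body, and it can be given a whole root as its heads. Hence $|\cA|\le opt\le k|\cA|$.

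\begin{lemma}\label{lem-rooted}
A polynomial time $\alpha$-factor approximation for rooted instances yields one with factor $4\alpha+1$ for (C), (BC) and (L) on key Horn systems.
\end{lemma}
\proof
Let $\cB$ be the family of inclusion-minimal bodies of the input. Its closed sets are $V$ and the sets containing no member of $\cB$. Thus every body of an equivalent system contains a member of $\cB$, and can be shrunk to it without loss, as in \cite[Lemma 1]{BBCKM22}. A system with bodies in $\cB$ is equivalent to the input exactly when every member of $\cB$ derives $V$.

Let $B_0$ be a smallest member of $\cB$. In each of the three measures, the rule $B_0\imp V\setminus B_0$ costs at most the optimum. It remains to make every member of $\cB$ derive $B_0$. For (C) and (BC) we solve the rooted instance $(\cB\setminus\{B_0\},\{B_0\})$. Its optimum is at most that of (C), and the number of bodies is $|\cB|$ in any case.

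For (L), let $2^{i_0}\le|B_0|+1<2^{i_0+1}$. For $i\ge i_0$ put $\cA_i=\{B\in\cB\setminus\{B_0\}\mid |B|+1\ge2^i\}$ and $\cR_i=\cB\setminus\cA_i$. The clauses of a literal-minimum system with bodies in $\cA_i$ solve $(\cA_i,\cR_i)$. Hence the optima $opt_i$ of these instances satisfy $\sum_i2^iopt_i\le2\,OPT_L$, where $OPT_L$ is the optimum of (L).

We process $i$ in decreasing order, starting from the largest index with $\cA_i\ne\emptyset$. Assume that each $B\in\cB$ already derives some $\phi(B)\in\cR_{i+1}$. Compute an approximate solution of $(\cA_i,\cR_i)$, and for each of its clauses $B\imp v$ add $\phi(B)\imp v$, unless $v\in\phi(B)$. Then each $B$ derives a member of $\cR_i$, and we have added at most $2^{i+1}\alpha\,opt_i$ literals. Since $\cR_{i_0}=\{B_0\}$, the claim follows.
\qed

From now on we fix a rooted instance.

\begin{lemma}\label{lem-net}
For every $r>0$ we can compute in polynomial time a family $\cN\subseteq\cA$ with $|\cN|\le24\,opt/r$, such that every $A\in\cA$ satisfies $|N\setminus A|\le r$ for some $N\in\cN\cup\cR$.
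\end{lemma}
\proof
For $r\le1$ take $\cN=\cA$. It now suffices to treat $r=2^t$ with the bound $12\,opt/2^t$, which we do by induction on $t$.

Let $\cN$ be the family for $2^t$. To each $N\in\cN$ associate the \emph{neighborhood} $\{A\in\cA\cup\cR\mid|A\setminus N|\le2^t\}$, and discard the neighborhoods containing a root. In every solution, each remaining neighborhood contains the bodies of at least $2^t$ clauses, namely those used in the first $2^t$ steps of forward chaining from $N$.

While some set lies in at least four remaining neighborhoods, select it and discard these neighborhoods. At most $3\,opt/2^t$ neighborhoods are left, since each body lies in at most three of them. Select their sets $N$ as well. The selected family works for $2^{t+1}$, and its size is at most $|\cN|/4+3\,opt/2^t\le12\,opt/2^{t+1}$.
\qed

The next lemma makes a digraph almost acyclic. Allowing $d$ exceptions at each vertex replaces the usual $\log|X|$ by $\log(|X|/d)$.

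\begin{lemma}\label{lem-order}
Let $G$ be a digraph on $X$ with vertex weights $w\ge0$, in which every directed cycle has weight at least $1$. Let $d>0$ and $q\ge\max\{4,|X|/d\}$. We can find in polynomial time a set $F\subseteq X$ with
\[
|F|=O(w(X)\log q\log\log q)
\]
and a linear order of $X\setminus F$ in which every vertex precedes at most $d$ of its out-neighbors.
\end{lemma}
\proof
Let $\tau=w(X)$. If $\tau=0$, then $G$ is acyclic. Otherwise put the at most $10\tau$ vertices of weight at least $0.1$ into $F$. Define $\vol(Y)=w(Y)+\tau|Y|/|X|$, $\nu=\tau/q$ and $\gamma=5(\ln\ln2q-\ln\ln2)$. Then $\vol(Y)\le2\tau$, and $|Y|>d$ implies $\vol(Y)>\nu$. We show by induction on $|Y|$ that a set $Y$ of remaining vertices with volume $\mu$ can be ordered after at most $\gamma\mu\max\{0,\ln(\mu/\nu)\}$ deletions.

If a vertex has at most $d$ out-neighbors in $Y$, place it first. Otherwise, by counting arcs, some $z\in Y$ has more than $d$ out-neighbors and more than $d$ in-neighbors in $Y$. Let $\delta(u)$ be the least weight of a path in $G[Y]$ from an out-neighbor of $z$ to $u$, not counting $u$. Define $\delta'$ in the same way in the reversed digraph. No vertex has both $\delta(u)\le0.3$ and $\delta'(u)\le0.3$, as it would lie on a closed walk of weight below $0.8$. Assume that $\{u\mid\delta(u)\le0.3\}$ has volume at most $\mu/2$. In the other case we use $\delta'$ and exchange the order of the two parts below.

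For $0.1\le t\le0.3$ let
\[
Y_t=\{u\mid\delta(u)+w(u)\le t\},\qquad F_t=\{u\mid\delta(u)\le t<\delta(u)+w(u)\},
\]
and $g(t)=\vol(Y_t)+\sum_{u\in F_t}(t-\delta(u))$. Since $Y_t$ contains the out-neighbors of $z$, we have $\nu\le g(t)\le\mu/2$. The function $g$ is nondecreasing and piecewise linear, with $O(|Y|)$ pieces and slope $|F_t|$. As $\ln\ln(\mu/g(t))$ decreases by at most $\gamma/5$ over the interval, some $t$ satisfies $|F_t|\le\gamma g\ln(\mu/g)$, where $g=g(t)$. Such a $t$ can be found, up to a constant factor in this bound, by inspecting the pieces.

Delete $F_t$. No arc goes from $Y_t$ to $Y'=Y\setminus(Y_t\cup F_t)$, so we order $Y_t$ and then $Y'$ by induction. Their volumes are at most $g$ and $\mu-g$. Hence the number of deletions is at most
\[
\gamma\big(g\ln(\mu/g)+g\ln(g/\nu)+(\mu-g)\ln(\mu/\nu)\big)=\gamma\mu\ln(\mu/\nu),
\]
as claimed.
\qed

\section{Structural properties of minimum solutions}

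Fix a solution $\Psi$ with $opt$ clauses. The objects in this section are used only in the analysis.

\begin{lemma}\label{lem-clusters}
There is a laminar collection of subfamilies of $\cA$, called \emph{clusters}, which includes all singletons, and a set $E(\cS)\in(\cA\cup\cR)\setminus\cS$ for each cluster $\cS$, with the following properties.
\begin{enumerate}
\item[(i)] The children of a non-singleton cluster have a cyclic order $\cS_1,\dots,\cS_t$ with $E(\cS_i)\in\cS_{i+1}$, indices taken modulo $t$.
\item[(ii)] Starting at a maximal cluster, and repeatedly passing from $\cS$ to the maximal cluster containing $E(\cS)$, we eventually find that $E(\cS)$ is a root.
\item[(iii)] Let $P(\cS)=E(\cS)\setminus\bigcup_{A\in\cS}A$. The pairs $(\cS,v)$ with $v\in P(\cS)$ can be assigned distinct clauses $A\imp v$ of $\Psi$ with $A\in\cS$.
\end{enumerate}
\end{lemma}
\proof
Start with the singletons. When a cluster $\cS$ is created, let $Z$ be the union of its members and of their heads in $\Psi$. Then $Z$ contains a member of $(\cA\cup\cR)\setminus\cS$. Indeed, otherwise $Z$ would be closed, and would contain a member of $\cA$ but no root. Choose such a member as $E(\cS)$. Each $v\in P(\cS)$ is the head of a clause with body in $\cS$, which we assign to $(\cS,v)$. Whenever the sets $E(\cS)$ link some maximal clusters in a cycle, create their union as a new cluster. This gives (i), and (ii) holds when no cycle is left.

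Two clusters assigned the same clause $A\imp v$ would be nested, say $\cS\subsetneq\cS'$. But then $v\in E(\cS)\in\cS'$ by (i), so $v\notin P(\cS')$. This proves (iii).
\qed

We call $|P(\cS)|$ the \emph{weight} of $\cS$. For $A\in\cS$, the \emph{tour} of $\cS$ from $A$ is a sequence of two kinds of events, \emph{visits} of sets and \emph{executions} of clusters. If $\cS=\{A\}$, it visits $A$ and then executes $\cS$. Otherwise, number the children cyclically so that $A\in\cS_1$. The tour consists of the tours of $\cS_1$ from $A$, of $\cS_2$ from $E(\cS_1)$, and so on up to $\cS_t$, followed by the execution of $\cS$.

The \emph{trajectory} of $A$ starts with the tour from $A$ of the maximal cluster $\cS$ containing $A$. It continues with the trajectory of $E(\cS)$, or ends by visiting $E(\cS)$ if this is a root. Every set is visited at most once, and every cluster is executed at most once. A cluster is executed only after all its members have been visited. The execution of $\cS$ is followed immediately by the execution of its parent or by the visit of $E(\cS)$.

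A trajectory describes a forward chaining in $\Psi$. We start with the set $A$, and the execution of $\cS$ adds $P(\cS)$ to the current set. By induction, every visited set is contained in the current set at the time of its visit. If $v$ is first added by the execution of $\cS$, we say that $v$ is \emph{obtained} by the clause assigned to $(\cS,v)$.

A collection $\fC$ of clusters \emph{leads to} a set $E$ if the following holds for every trajectory: if it executes a member of $\fC$ without having visited $E$, then it visits $E$ later, and executes only members of $\fC$ in between.

\begin{lemma}\label{lem-leads}
If a trajectory visits $E$, then the collection $\fC$ of clusters that it executes before this visit leads to $E$.
\end{lemma}
\proof
Every subcluster of a member of $\fC$ is in $\fC$, and no member of $\fC$ contains $E$. Order the maximal members of $\fC$ by their time of execution in the given trajectory, and let $\cS$ be one of them. By maximality, its execution is followed by the visit of $E(\cS)$. Thus either $E(\cS)=E$, or $E(\cS)$ lies in a later maximal member of $\fC$. Moreover, if $\cS$ has a parent, then $E$ is visited during the tour of the parent, and so belongs to it.

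Suppose that another trajectory executes a subcluster of $\cS$ without having visited $E$. It finishes its tour of $\cS$, executing only members of $\fC$. It cannot execute the parent of $\cS$ next, because $E$ belongs to the parent and is still unvisited. Therefore it visits $E(\cS)$. If $E(\cS)\neq E$, it then executes $\{E(\cS)\}$, a subcluster of a later maximal member, and we repeat the argument.
\qed

\section{Territories and valid inequalities}

Let $\ell_j=(4/3)^j$, and let $h$ be the least integer with $\ell_h\ge k$. We assume that $h$ exceeds a sufficiently large absolute constant. Otherwise $k$ is bounded, and the trivial solution with at most $k|\cA|$ clauses suffices. We put
\[
\eps=1/\lceil h^{1/12}\rceil,\qquad \theta=\eps^3,\qquad \lambda=\lceil\eps h\rceil,\qquad p=\lceil h^{1/3}\rceil,\qquad W=opt.
\]
The algorithm will try all possible values of $W$. For $0\le j<h$, let $\cN_j$ be the family given by Lemma~\ref{lem-net} for $r=\eps\ell_j$. Thus
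\begin{equation}\label{e-net}
\ell_j|\cN_j|\le24W/\eps.
\end{equation}

Consider the clause assigned to a pair $(\cS,v)$. We call it \emph{$i$-useful} if there are a collection $\fC\ni\cS$ of total weight at most $\ell_i$, a set $E$ to which $\fC$ leads, and a set $N\in\cN_i\cup\cR$ such that
\[
v\in E\cap N\qquad\text{and}\qquad|N\setminus E|\le2\eps\ell_i.
\]
We fix one such triple $(\fC,E,N)$ and say that the clause \emph{points to} $(i,N)$. A $j$-useful clause is \emph{$j$-fresh} if it is $i$-useful for fewer than $\lambda$ indices $i$ with $\ell_i\le\eps\ell_j$. A clause can be $j$-fresh only for the first $\lambda+\lceil\log_{4/3}(1/\eps)\rceil\le2\lambda$ indices $j$ for which it is $j$-useful.

We work with nonnegative vectors $(x,y)$. The vector $x$ has an entry $x(A,v)$ for each $A\in\cA$ and $v\in V\setminus A$. The vector $y$ has an entry $y_j(A)$ for each $A\in\cA$ and $0\le j<h$. For $\cK\subseteq\cA$, the symbols $x(\cK,v)$, $x(\cK)$ and $y_j(\cK)$ denote the corresponding sums, and $x(\cK,v)$ is the \emph{$v$-mass} of $\cK$. Let $x^*$ be the characteristic vector of the clauses of $\Psi$, and let $y^*_j(A)$ be the number of $j$-fresh clauses with body $A$. Then
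\begin{equation}\label{e-star}
x^*(\cA)=W\qquad\text{and}\qquad\sum_jy^*_j(\cA)\le2\lambda W.
\end{equation}

Now fix an index $j$, a family $\cD\subseteq\cA$ and a set $C\in\cD$. An \emph{exit} is a member of $(\cN_j\cup\cR)\setminus\cD$. A set $A\in\cA\cup\cR$ is \emph{inner} if $|N\setminus A|>2\eps\ell_j$ for every exit $N$. In particular, no root is inner. The \emph{territory} and the \emph{halo} of $(\cD,C)$ are
\begin{align*}
\cT&=\{A\in\cA\mid A\text{ is inner and }|A\setminus C|\le\ell_j\},\\
\cT^+&=\{A'\in\cA\mid|A'\setminus A|\le\eps\ell_j\text{ for some }A\in\cT\}.
\end{align*}

\begin{lemma}\label{lem-halo}
For a fixed $j$, disjoint families $\cD$ have disjoint halos. If $|C\setminus A|\le h^2\ell_j$ for all $A\in\cD$, then $\cT$ has diameter at most $3h^2\ell_j$.
\end{lemma}
\proof
For each $A'\in\cA$ fix $N(A')\in\cN_j\cup\cR$ with $|N(A')\setminus A'|\le\eps\ell_j$. If $A'\in\cT^+$, then $|N(A')\setminus A|\le2\eps\ell_j$ for some inner $A$, so $N(A')\in\cD$. This proves the first claim. For $A\in\cT$ we get $|C\setminus A|\le|C\setminus N(A)|+\eps\ell_j$. Hence $|A\triangle C|\le(h^2+2)\ell_j$, which gives the second.
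\qed

For $v,u\in V\setminus C$, not necessarily distinct, define
\[
a_x(v,u)=x(\{A\in\cT\mid u\notin A\},v).
\]
This measures the possibility of obtaining $v$ without having $u$. A \emph{lasso} from $v$ is a sequence $v=v_0,\dots,v_t$ in $V\setminus C$ with $t\ge1$ and $v_t\in\{v_0,\dots,v_{t-1}\}$. Its \emph{length} $\sum_{i=1}^ta_x(v_{i-1},v_i)$ is a linear form in $x$ with nonnegative coefficients.

The following lemma is the main step. We will apply it with $Q$ consisting of $C$ and the variables all of whose lassos are long. It then shows that some exit is almost contained in $Q$.

\begin{lemma}\label{lem-cut}
Let $C\subseteq Q\subseteq V$, and let $\beta$ be the minimum of $|N\setminus Q|$ over all exits $N$. For each $v\notin Q$, let $\xi_v(x)$ be the length of some fixed lasso from $v$. Then $(x^*,y^*)$ satisfies
\begin{equation}\label{e-cut}
\beta\le3\eps\ell_j+\frac{\beta}{\ell_j}x(\cT)+y_j(\cT)+\frac4\lambda\sum_{i<j}\ \sum_{\substack{N\in\cN_i\cap\cT^+\\N\not\subseteq Q}}\frac{\ell_i}{|N\setminus Q|}\sum_{v\in N\setminus Q}\xi_v(x).
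\end{equation}
\end{lemma}
\proof
We may assume that $x^*(\cT)\le\ell_j$. Let $E_0$ be the first visited set on the trajectory of $C$ that is not inner. Call the part of the trajectory before this visit the \emph{prefix}, and let $\fC_0$ be the collection of clusters executed in it.

The weight of $\fC_0$ is at most $\ell_j$. Otherwise, consider the first execution at which the accumulated weight exceeds $\ell_j$. All sets visited before it lie in $\cT$, so Lemma~\ref{lem-clusters}(iii) gives $x^*(\cT)>\ell_j$, a contradiction. Consequently, all sets visited in the prefix lie in $\cT$.

Let $Z\subseteq V\setminus C$ be the set of variables obtained in the prefix. If $v\in Z$ and $a_{x^*}(v,u)=0$, then $u$ belongs to the body of the clause obtaining $v$. Thus $u\in Z$, and $u$ was obtained strictly before $v$. This cannot hold for all steps of a lasso. Since $x^*$ is integral, we get
\begin{equation}\label{e-lasso}
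\xi_v(x^*)\ge1\qquad\text{for all }v\in Z\setminus Q.
\end{equation}

There is an exit $N_0$ with $|N_0\setminus E_0|\le2\eps\ell_j$. Hence
\[
\beta\le2\eps\ell_j+|(N_0\cap E_0)\setminus Q|.
\]
Every variable of $(N_0\cap E_0)\setminus Q$ lies in $Z$. The clause obtaining it has its body in $\cT$, and is $j$-useful because $\fC_0$ leads to $E_0$ by Lemma~\ref{lem-leads}. At most $y^*_j(\cT)$ of these clauses are $j$-fresh. Call a variable of $Z$ \emph{late} if the execution obtaining it and the subsequent executions of the prefix have total weight at most $\eps\ell_j$. There are at most $\eps\ell_j$ late variables. Let $U$ consist of the variables of $(N_0\cap E_0)\setminus Q$ that are neither late nor obtained by a $j$-fresh clause. It remains to bound $|U|$ by the last term of \eqref{e-cut}.

The clause obtaining a variable $v\in U$ points to at least $\lambda$ pairs $(i,N)$ with $\ell_i\le\eps\ell_j$. Take one of them, with its triple $(\fC,E,N)$. Since $v\in E$, the set $E$ has not been visited when $v$ is obtained. From that execution until the visit of $E$, the trajectory executes clusters of total weight at most $\ell_i\le\eps\ell_j$. As $v$ is not late, $E$ is visited within the prefix, so $E\in\cT$. Since $|N\setminus E|\le2\eps\ell_i\le\eps\ell_j$, the set $N$ is not a root, and $N\in\cN_i\cap\cT^+$.

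Fix such a pair $(i,N)$, and let $U_{i,N}\subseteq N\setminus Q$ be the set of variables of $U$ whose clauses point to it. Take the triple $(\fC,E,N)$ belonging to an earliest obtained variable of $U_{i,N}$. Each variable of $U_{i,N}\cap E$ is obtained before the visit of $E$, and hence by executing a member of $\fC$. Therefore
\[
|U_{i,N}|\le\ell_i+|N\setminus E|\le2\ell_i.
\]
Let $\rho$ be the fraction of the variables of $N\setminus Q$ that lie in $Z$. If $|N\setminus Q|\le2\ell_i$, then $|U_{i,N}|\le\rho|N\setminus Q|\le2\ell_i\rho$. If $|N\setminus Q|>2\ell_i$, then $\rho\ge1/2$, because $E\setminus Q\subseteq Z$ and $|N\setminus E|\le\ell_i$. In both cases \eqref{e-lasso} gives
\[
|U_{i,N}|\le4\ell_i\rho\le\frac{4\ell_i}{|N\setminus Q|}\sum_{v\in N\setminus Q}\xi_v(x^*).
\]
Summing over the pairs and using $\lambda|U|\le\sum|U_{i,N}|$ completes the proof.
\qed

\section{Approximation for key Horn minimization}

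We first describe a rounding algorithm. Its input is a vector $(x,y)$ with
\begin{equation}\label{e-budget}
x\ge0,\qquad y\ge0,\qquad x(\cA)\le2W,\qquad\sum_jy_j(\cA)\le3\lambda W.
\end{equation}
It returns either a short solution or a violated inequality of the form \eqref{e-cut}.

The algorithm builds a system $\Theta$ in rounds $j=0,\dots,h-1$. Some members of $\cA$ are \emph{finished}, and the others are partitioned into \emph{basins}. Each basin has a distinguished member, its \emph{sink}. We maintain two invariants.
\begin{itemize}
\item[(I1)] Every finished set derives a root. Every member of a basin derives its sink, using only clauses with bodies in that basin.
\item[(I2)] At the start of round $j$ there are at most $10W/\ell_j$ basins.
\end{itemize}
Initially $\Theta$ is empty and the basins are singletons. Later, basins only merge or become finished as a whole.

\subsection*{Procedure 1}

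The first procedure is run at the start of each round $j_0$ divisible by $p$. It serves the rounds $j$ with $j_0\le j<j_0+p$. For these rounds we put $r=\ell_{j_0}/h^5$, and we call the basins present at the start of round $j_0$ the \emph{old basins}. Let $\Ball(B,r)=\{A\in\cA\mid|A\triangle B|\le r\}$.

{\small
\begin{center}
\fbox{\parbox{5.2in}{
\centerline{\sc Store Heads}
\medskip
{\bf Step 1}: For each $v\in V$, choose a maximal collection of pairwise disjoint balls $\Ball(B,r)$, $B\in\cA$, of $v$-mass at least $\theta/8$. Call their centers $B$ the \emph{anchors} of $v$.

\smallskip
{\bf Step 2}: For each $v$ and each unfinished anchor $B$ of $v$, let $C$ be the sink of the basin containing $B$. Add $C\imp v$ to $\Theta$, unless $v\in C$.
}}
\end{center}
}

By \eqref{e-budget}, one call adds at most $16W/\theta$ clauses.

In round $j$, consider a basin $\cD$ with sink $C$ and territory $\cT$. We call $\cD$ \emph{active} if $x(\cT)\le\ell_j/2$ and at most $h^2\ell_j$ clauses of $\Theta$ have their bodies in $\cD$. By (I1) and Lemma~\ref{lem-halo}, the territory of an active basin has diameter at most $3h^2\ell_j$. For an active basin let
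\[
Y=\{v\in V\setminus C\mid x(\cT,v)\ge\theta/2\}.
\]
For $v\in Y$, let $s(v)$ be the minimum of $1$, of $x(\cT,v)$, and of the numbers $x(\cT\setminus\Ball(B,3r),v)$ over all anchors $B$ of $v$. Thus $s(v)$ is small when almost all the $v$-mass of $\cT$ lies near one anchor. The next lemma shows that this is usually the case.

\begin{lemma}\label{lem-spread}
At any stage of the algorithm, the sum of $s(v)$ over the rounds so far, their active basins, and the variables $v\in Y$ is $O(pW\log h)$.
\end{lemma}
\proof
We define partitions $\fP_j$ of $\cA$ whose parts have diameter at most $4h^2\ell_j$. For $j<0$ take the singletons. For $j\ge0$, the parts of $\fP_{j-2p}$ have diameter at most
\[
4h^2\ell_{j-2p}\le4h^2(3/4)^p\ell_{j_0}\le r\le\eps\ell_j.
\]
Hence a part meeting a territory of round $j$ lies in its halo, and meets no other territory of that round. For each active basin, merge all parts of $\fP_{j-2p}$ that meet its territory. The result is $\fP_j$, and its parts have diameter at most $3h^2\ell_j+2r\le4h^2\ell_j$.

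Consider the potential
\[
f(\fP)=\sum_{\cK\in\fP}\sum_{v\in V}\sum_\tau\min\{x(\cK,v),\tau\},
\]
where $\tau$ ranges over the integer powers of $2$ in $(\theta/8,1/2]$. We have $0\le f(\fP)=O(W\log h)$. Merging parts does not increase the contribution of any pair $(v,\tau)$.

Fix an active basin of round $j$ and a variable $v\in Y$. Let $m_1\ge m_2\ge\cdots$ be the $v$-masses of the parts merged for this basin, and let $m\ge\theta/2$ be their sum. Choose $\tau$ with $\min\{m,1\}/4<\tau\le\min\{m,1\}/2$. The merge reduces the contribution of $(v,\tau)$ by
\[
\Delta=\sum_i\min\{m_i,\tau\}-\tau.
\]
If $m_1<\tau$, then $\Delta=m-\tau\ge m/2\ge s(v)/2$. If $m_1\ge\tau$, then the first part is contained in a ball of radius $r$ with $v$-mass at least $\theta/8$. By maximality in Step 1, this ball meets $\Ball(B,r)$ for some anchor $B$ of $v$. So the part lies in $\Ball(B,3r)$, and
\[
s(v)\le\min\{1,m-m_1\}\le4\min\{\tau,m-m_1\}\le4\Delta.
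\]
Thus round $j$ contributes at most $4(f(\fP_{j-2p})-f(\fP_j))$ to the sum in the lemma. These differences telescope in each of the $2p$ residue classes of $j$.
\qed

\subsection*{Procedure 2}

The second procedure is run for each active basin $\cD$ of round $j$, with sink $C$. Let $\xi(v)$ be the minimum length of a lasso from $v$ at the given $x$. This value, and a lasso attaining it with at most $n$ steps, can be found by shortest path computations. We have
\begin{equation}\label{e-xi}
\xi(v)\le a_x(v,v)=x(\cT,v)\qquad\text{and}\qquad\xi(v)\le a_x(v,u)+\xi(u).
\end{equation}

{\small
\begin{center}
\fbox{\parbox{5.2in}{
\centerline{\sc Leave a Basin}
\medskip
{\bf Step 1}: Let $Q=C\cup\{v\in V\setminus C\mid\xi(v)\ge\theta\}$. Form inequality \eqref{e-cut} for $Q$, using a shortest lasso from each $v\notin Q$. If $(x,y)$ violates it, return it and stop the rounding algorithm.

\smallskip
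{\bf Step 2}: Otherwise, add to $\Theta$ the clauses given by Lemma~\ref{lem-leave}.
}}
\end{center}
}

\begin{lemma}\label{lem-leave}
Let $w(v)=s(v)+h^{-2}$ for $v\in Y$, let $b$ be the number of old basins contained in $\cD$, and let $\beta$ be as in Lemma~\ref{lem-cut}. In polynomial time we can add at most
\begin{equation}\label{e-leave}
\beta+\frac{x(\cT)}h+O\Big(\frac{p\log p}\theta\Big)w(Y)+\frac{4\ell_{j_0}}{h^2}(b+1)
\end{equation}
clauses with body $C$, so that $C$ derives a member of $(\cA\cup\cR)\setminus\cD$ using only clauses with bodies in $\cD$.
\end{lemma}
\proof
To \emph{buy} $v$ means to add the clause $C\imp v$. In this proof, all derivations use only clauses with bodies in $\cD$.

For $t\in[\theta/2,\theta]$ let $X_t=\{v\mid\xi(v)\ge t\}$. By \eqref{e-xi} we have $Q\setminus C\subseteq X_t\subseteq Y$. Let $F_1$ consist of the variables $v\in X_t$ for which
\[
x(\cT,v)>h\qquad\text{or}\qquad w(v)\ge\theta/8\qquad\text{or}\qquad\xi(v)<t+w(v).
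\]
For a uniformly random $t$, the probability of $t\le\xi(v)<t+w(v)$ is at most $2w(v)/\theta$. By checking the breakpoints, we can therefore choose $t$ with $|F_1|\le x(\cT)/h+10w(Y)/\theta$. Buy $F_1$ and put $X=X_t\setminus F_1$.

For $v\in X$ we have $s(v)<\theta/8<\min\{1,x(\cT,v)\}$. So $s(v)$ is attained by an anchor $B_v$ of $v$. Define the set of \emph{prerequisites} of $v$ by
\[
D(v)=\{u\in B_v\setminus C\mid a_x(v,u)\le w(v)\}.
\]
For $u\in D(v)$, \eqref{e-xi} gives $\xi(u)\ge\xi(v)-w(v)\ge t$. Hence $D(v)\subseteq X_t$.

If $u\in B_v\setminus(C\cup D(v))$, then the members of $\cT\cap\Ball(B_v,3r)$ that do not contain $u$ have $v$-mass greater than $h^{-2}$. Each member of this ball misses at most $3r$ variables of $B_v$, and $x(\cT,v)\le h$. By double counting,
\begin{equation}\label{e-missing}
|B_v\setminus(C\cup D(v))|\le3rh^3=3\ell_{j_0}/h^2.
\end{equation}

Form a digraph on $X$ with an arc from $v$ to each $u\in D(v)\cap X$. Every directed cycle is a lasso, so its $w$-weight is at least $\theta/2$. In particular, there are no loops. Also $|X|\le|Y|\le\ell_j/\theta$, since $\cD$ is active. Apply Lemma~\ref{lem-order} with the weights $2w/\theta$ and with
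\[
d=\ell_{j_0}/h^2,\qquad q=(4/3)^ph^2/\theta.
\]
As $\log q=O(p)$, we obtain a set $F_2$ of size $O(w(Y)\,p\log p/\theta)$, which we buy, and an order of $X\setminus F_2$.

We go through the variables $v$ in this order, making $C$ derive each of them. If $C$ does not yet derive $v$, buy the variables of $B_v$ that it does not yet derive. At most $d$ of them are prerequisites of $v$, so by \eqref{e-missing} we buy at most $4\ell_{j_0}/h^2$ variables. If $B_v\notin\cD$, we are done. Otherwise $B_v$ lies in an old basin contained in $\cD$, and $C$ now derives the sink of that old basin. By Procedure 1, it derives every variable having an anchor in that old basin, including $v$. Thus each old basin causes at most one such purchase, and there are at most $b+1$ purchases.

If we reach the end of the order, then $C$ derives $Q$. Buying $\beta$ more variables completes an exit.
\qed

\subsection*{Polynomial time approximation algorithm}

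A round ends by merging basins. Draw an arc from each active basin to the basin containing the set that its sink reached in Lemma~\ref{lem-leave}. If that set is finished or is a root, draw the arc to one extra node instead.

The basins in the weak component of the extra node become finished. Every other weak component contains either exactly one inactive basin or exactly one directed cycle, which has length at least two. We merge the component into one basin. As its sink we keep the sink of the inactive basin, or a sink on the cycle. This preserves (I1). After the last round, we give each remaining sink the missing variables of a root as heads.

\begin{lemma}\label{lem-round}
For every $(x,y)$ satisfying \eqref{e-budget}, the rounding algorithm returns in polynomial time either a violated inequality \eqref{e-cut} or a solution with $O(Wh^{11/12}\log^2h)$ clauses.
\end{lemma}
\proof
Assume that no violated inequality is found. We bound the number of clauses added so far, assuming that (I2) has held so far.

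Procedure 1 adds at most $\lceil h/p\rceil\cdot16W/\theta=O(Wh^{11/12})$ clauses in total.

For an active basin we have $x(\cT)\le\ell_j/2$, and $\xi(v)<\theta$ for $v\notin Q$. Hence \eqref{e-cut} gives
\[
\frac\beta2\le3\eps\ell_j+y_j(\cT)+\frac{4\theta}\lambda\sum_{i<j}\ell_i|\cN_i\cap\cT^+|.
\]
The halos of one round are disjoint. By (I2) and \eqref{e-net}, the right-hand sides for one round add up to at most
\[
30\eps W+y_j(\cA)+\frac{96\,\theta hW}{\lambda\eps}\le126\,\eps W+y_j(\cA).
\]
So the first terms of \eqref{e-leave} add up, over all rounds, to $O((\eps h+\lambda)W)=O(Wh^{11/12})$.

In one round, the second terms add up to at most $2W/h$, and the fourth terms to at most $80W/h^2$. Over all rounds this is $O(W)$.

The sets $Y$ of one round have total size at most $4W/\theta$. Together with Lemma~\ref{lem-spread}, this bounds the sum of all values $w(Y)$ by $O(pW\log h)$. Hence the third terms add up to
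\[
O\big(Wp^2\log^2h/\theta\big)=O(Wh^{11/12}\log^2h).
\]

We now verify (I2) for the next round. Since $h$ is large, the bounds above give $cnf(\Theta)\le h^2W$. Thus at most $W/\ell_j$ basins carry more than $h^2\ell_j$ clauses. At most $4W/\ell_j$ basins have $x(\cT)>\ell_j/2$. So at most $5W/\ell_j$ basins are inactive. Every new basin contains an inactive basin or at least two active ones. Therefore the number of new basins is at most
\[
\frac12\Big(\frac{10W}{\ell_j}+\frac{5W}{\ell_j}\Big)=\frac{10W}{\ell_{j+1}}.
\]
After the last round at most $10W/k$ sinks remain, so the final step adds at most $10W$ clauses. By (I1), the result is a solution.
\qed

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let $\Phi$ be a key Horn implication system with bodies of size at most $k$, where $k\ge4$. For each of the measures (C), (BC) and (L), we can compute in deterministic polynomial time an equivalent system whose size is within a factor
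\[
O\big((\log k)^{11/12}(\log\log k)^2\big)
\]
of the minimum.
\end{theorem}
\proof
By Lemma~\ref{lem-rooted} it suffices to treat rooted instances. Suppose first that $W=opt$ is known. Let $M\le|\cA|(n+h)$ be the number of entries of $(x,y)$. The coefficients on the right-hand side of \eqref{e-cut} are nonnegative. By \eqref{e-star} and Lemma~\ref{lem-cut}, the whole cube
\[
(x^*,y^*)+[0,1/M]^M
\]
satisfies \eqref{e-budget} and every inequality that the rounding algorithm can return. These inequalities have polynomial encoding length.

Run the ellipsoid method \cite{GLS88}, starting from a ball that contains the region \eqref{e-budget}. If the current center violates \eqref{e-budget}, cut by the violated constraint. Otherwise apply the rounding algorithm, and cut by the returned inequality if there is one. Every ellipsoid contains the cube, so only polynomially many cuts can occur. Therefore the rounding algorithm returns a solution within polynomially many calls. Since $h=\Theta(\log k)$, Lemma~\ref{lem-round} gives the stated factor.

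Finally, we run this algorithm for every integer $W$ between $|\cA|$ and $k|\cA|$, abandoning runs that exceed the polynomial time bound. We output the shortest solution found.
\qed

The decomposition by closures used in \cite{BCM26} extends the theorem to a larger class.

\begin{corollary}
Theorem~\ref{thm-main} also holds for every implication system in which the closures of any two bodies are equal or incomparable under inclusion.
\end{corollary}
\proof
For each closure $H$ of a body, let $\Phi_H$ consist of the rules $B\imp H\setminus B$, where $B$ ranges over the bodies of $\Phi$ with closure $H$. This system is key Horn on $H$, and the union of these systems is equivalent to $\Phi$.

By the assumption, every subset of $H$ is either closed or has closure $H$. Let $\Pi$ be equivalent to $\Phi$. Forward chaining in $\Pi$ from a subset of $H$ then uses only rules whose bodies have closure $H$. So these rules form a system equivalent to $\Phi_H$. They are disjoint for different $H$. Hence the minimum size for $\Phi$ is the sum of the minimum sizes for the systems $\Phi_H$, and we apply Theorem~\ref{thm-main} to each of them.
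\qed

\end{document}
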